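\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\T{\mathcal T}
\def\F{\mathcal F}
\def\g{\mathfrak g}
\def\one{\mathbf 1}
\def\op{\mathrm{op}}
\def\Aut{\mathrm{Aut}}
\def\conv{\operatorname{conv}}

\title{\textbf{The worst-case rate of the maximum entropy multiplier in dense network models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network model can be tested through the Lagrange multiplier of an entropy maximization under a motif constraint. Ghosh, Karmakar and Lahiry considered $n$ independent graphs on $m$ vertices, with $\binom m2=o(\log n)$, drawn from a subcritical ferromagnetic exponential random graph model (ERGM). They showed that the multiplier converges to the minimizer $\lambda^\circ$ of a graphon free energy. They studied the error on the scale $m^{-2}$ when $\lambda^\circ\le0$, and left the rate open when $\lambda^\circ>0$.

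We determine how far this consistency theorem can be improved. Under the same sampling condition, the best error bound that holds uniformly over compact sets of parameters and null densities is of order $\sqrt{\log m/m}$. The upper bound holds for every ERGM and every motif. The lower bound is attained by subcritical ferromagnetic models, with a cycle of fixed length as the motif and Erd\H{o}s--R\'enyi nulls. In this example the parameter and the null vary with $m$. With both held fixed, we show that the error for the four-cycle count can still be of exact order $m^{-1/2}$, even though the variational problem has a unique, constant maximizer.
\end{abstract}

\tableofcontents

\section{Introduction}

Statistics of large dense networks are often analyzed by passing to a variational problem over graphons. To use the limiting value for inference, one needs to know how close it is to the value at a finite network size. This paper answers that question, in the worst case, for a test statistic built from the principle of maximum entropy.

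\subsection{Testing based on maximum entropy}

Suppose that we observe $n$ independent graphs on $m$ vertices, and that the null hypothesis prescribes the expected number of copies of a motif $H$. Ghosh, Karmakar and Lahiry \cite{GKL} give the observations the weights of largest entropy that reproduce this number. Their statistic is the Lagrange multiplier $\hat\lambda_n$ of the constraint.

For subcritical ferromagnetic ERGMs and $\binom m2=o(\log n)$, they prove that $\hat\lambda_n$ converges to a deterministic $\lambda^\circ$ \cite[Theorem 3.8]{GKL}. Under the null the error is $o_P(m^{-2})$ \cite[Theorem 3.9]{GKL}, and they work on the same scale when $\lambda^\circ<0$. The case $\lambda^\circ>0$, in which the data contain too many copies of $H$, is needed for two-sided testing. It is left open there because the maximizing graphon may fail to be constant \cite[Section 3.5.2]{GKL}.

\subsection{Finite-size effects in ERGMs}

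Chatterjee and Diaconis \cite{CDi} identified the limiting free energy of an ERGM. Chatterjee and Dembo \cite{CDe} bounded the error by $m^{-1/5}$ up to a logarithm, and theirs is the estimate used in \cite{GKL}. Eldan's bound on the gradient complexity \cite{El}, combined with Augeri's inequality \cite[Theorem 2.6]{Au}, gives $m^{-1/2}$. Passing from a strongly convex function to its minimizer costs a square root, so this yields the rate $m^{-1/4}$ for the multiplier.

More is known for ferromagnetic models. In a noncritical phase, the edge marginal is within $O(1/m)$ of its limit \cite{Wi}, and fluctuations at critical points are studied in \cite{LSSX,MZ}. A positive multiplier, however, gives $H$ a negative coefficient, so these results do not apply to the tilted models that arise here.\\

\textbf{Our Contributions}: All statements about $\hat\lambda_n$ assume $m\to\infty$ and $\binom m2=o(\log n)$.\\

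\textit{The worst-case rate:} We construct subcritical ferromagnetic models and Erd\H{o}s--R\'enyi nulls, varying with $m$ in a compact set, for which $|\hat\lambda_n-\lambda^\circ|\ge c\sqrt{\log m/m}$ with high probability (Theorem \ref{thm:lower}). A matching upper bound holds uniformly on compact sets, for all ERGMs and both signs of $\lambda^\circ$ (Theorem \ref{thm:upper}).\\

\textit{A fixed alternative:} We give an explicit family of models, each with a fixed null, for which the four-cycle multiplier has error of exact order $m^{-1/2}$ (Theorem \ref{thm:fixed}). The maximizing graphon is unique and constant. Thus an $m^{-2}$ rate fails for $\lambda^\circ>0$ even when the obstacle identified in \cite{GKL} is absent.

\subsection{Outline of the paper}

Section \ref{sec:back} defines the model and the multipliers. Section \ref{sec:main} states the results, and Section \ref{sec:disc} lists what remains open. The proofs are in the appendices.

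\subsection{Notations}

A graph $H$ has $v(H)$ vertices and $e(H)$ edges, and $\T(H,G)$ is its number of unlabelled copies in $G$. We write $C_\ell$ for the $\ell$-cycle, $K_{1,3}$ for the three-star, and $t(H,\cdot)$ for the homomorphism density. Put $I(u)=u\log u+(1-u)\log(1-u)$, and $I(W)=\iint I(W(x,y))\,dx\,dy$ for a graphon $W$. Throughout,
\[
\omega=\sqrt{\log m/m},
\]
and $c,C$ are positive constants, independent of $m$ and $n$, that may change between lines.

\section{Background}\label{sec:back}

\subsection{Exponential random graph model}

Fix simple graphs $T_1,\dots,T_K$ and $H$, each with at least one edge, where $T_1$ is a single edge. The ERGM on $m$ vertices is
\[
\P_\beta(G)\propto\exp\Big\{m^2\sum_{k}\beta_k\,t(T_k,G)\Big\}.
\]
It is \emph{ferromagnetic} if $\beta_k>0$ for $k\ge2$. It is \emph{subcritical} \cite{BBS} if
\begin{equation}\label{eq:sub}
u\longmapsto\log\frac u{1-u}-2\sum_k\beta_ke(T_k)u^{e(T_k)-1}
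\end{equation}
has exactly one zero in $(0,1)$, with positive derivative there. Such parameters satisfy the subcriticality assumption of \cite{GKL}.

\subsection{The multiplier and its limit}

Let $\mathcal G_1,\dots,\mathcal G_n$ be independent samples from $\P_\beta$, and let $h_0$ be the expected $H$-count under the null. The multiplier $\hat\lambda_n$ and its population version $\lambda_m$ are the minimizers of
\begin{align*}
\hat\g_n(\lambda)&=m^{-2}\log\frac1n\sum_{i=1}^n e^{-\lambda m^{2-v(H)}(\T(H,\mathcal G_i)-h_0)},\\
\g_m(\lambda)&=m^{-2}\log\E_\beta\, e^{-\lambda m^{2-v(H)}(\T(H,G)-h_0)},
\end{align*}
respectively. Fix $M>2$. We call $(\beta,p_0,h_0)$ \emph{admissible} if
\[
\|\beta\|_1\le M,\qquad \frac1M\le p_0\le1-\frac1M,\qquad
\Big|\frac{|\Aut(H)|\,h_0}{m^{v(H)}}-p_0^{e(H)}\Big|\le\frac Mm .
\]
For large $M$ this covers the null $G(m,p_0)$. It also covers any ERGM null, on choosing $p_0$ so that the last difference vanishes. Define
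\begin{align*}
\mathcal H_\lambda(W)&=\sum_k\beta_kt(T_k,W)-\frac{\lambda}{|\Aut(H)|}\big(t(H,W)-p_0^{e(H)}\big),\\
\F_\lambda(W)&=\mathcal H_\lambda(W)-\tfrac12I(W).
\end{align*}
The limiting multiplier $\lambda^\circ$ is the minimizer of $\g(\lambda)=\sup\F_\lambda-\sup\F_0$, where the suprema are over graphons.

\section{Main Results}\label{sec:main}

\subsection{Generalities}

In statements about $\hat\lambda_n$ we assume, as in \cite{GKL}, that
\begin{equation}\label{eq:sample}
m=m_n\to\infty,\qquad \binom m2=o(\log n).
\end{equation}
Both examples use $(T_1,T_2,T_3)=(K_2,K_{1,3},K_3)$, with parameters
\begin{equation}\label{eq:beta}
\beta(p,a)=\Big(\frac12\log\frac p{1-p}-\frac1{2(1-p)},\ \ \frac{2p-1}{6p^2(1-p)^2},\ \ \frac a{p^3}\Big).
\end{equation}
The null is $G(m,p)$. The motif is a cycle, and hence strictly balanced, as \cite{GKL} requires.

\subsection{The worst-case rate}

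\begin{theorem}\label{thm:upper}
There is $C=C(T_1,\dots,T_K,H,M)$ such that, for all large $m$ and all admissible $(\beta,p_0,h_0)$,
\[
|\lambda_m-\lambda^\circ|\le C\sqrt{\log m/m}.
\]
Under \eqref{eq:sample}, the same bound holds for $\hat\lambda_n$ with probability tending to one, uniformly over admissible triples.
\end{theorem}

Our main result is that this bound cannot be improved, even by removing the logarithm, within the class considered in \cite{GKL}.

\begin{theorem}\label{thm:lower}
Let $H=C_\ell$, where $\ell$ is a sufficiently large fixed even integer. There exist $c>0$, a compact set $\mathcal B$ of subcritical ferromagnetic parameters of the form \eqref{eq:beta}, and sequences $\beta^{(m)}\in\mathcal B$ and $p_m\in[\frac12,\frac23]$, with the following property. For data from $\P_{\beta^{(m)}}$ and the null $G(m,p_m)$, the value $\lambda^\circ=\lambda^\circ(\beta^{(m)},p_m)$ is positive and
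\[
|\lambda_m-\lambda^\circ|\ge c\sqrt{\log m/m}
\]
for all large $m$. Under \eqref{eq:sample}, the same bound holds for $\hat\lambda_n$ with probability tending to one.
\end{theorem}

\subsection{A fixed alternative}

\begin{theorem}\label{thm:fixed}
Fix $p>\frac12$ sufficiently close to $\frac12$. Let $\beta=\beta(p,\frac12)$, let $H=C_4$, and take the null $G(m,p)$. Then $\beta$ is ferromagnetic and subcritical, $\lambda^\circ>0$, and the constant $p$ is the unique maximizer of $\F_{\lambda^\circ}$. Moreover, for all large $m$,
\[
c\,m^{-1/2}\le\lambda^\circ-\lambda_m\le C\,m^{-1/2}.
\]
Under \eqref{eq:sample}, the same bounds hold for $\hat\lambda_n$ with probability tending to one.
\end{theorem}

\textbf{Remarks:}
\begin{enumerate}
\item The lower bounds describe a bias of $\hat\lambda_n$ that further samples do not reduce. They concern this statistic and are not minimax bounds over all estimators.
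\item They do not prevent consistent two-sided testing. Under the null, $\lambda_m=0$. By Theorem \ref{thm:upper} and Lemma \ref{lem:emp}, rejecting when $|\hat\lambda_n|>1/m$ is therefore consistent against every fixed alternative with $\lambda^\circ\ne0$.
\item For $\lambda^\circ<0$, \cite[Theorem 3.10]{GKL} displays a limit for $m^2(\hat\lambda_n-\lambda^\circ)$. By the computation in its proof, the denominator of that limit is $-\g'(\lambda^\circ)$, which is zero. We do not use that statement.
\end{enumerate}

\subsection{A few key technical ingredients}

The next two lemmas reduce the problem to estimates of partition functions. The first is a quantitative form of the strict convexity in \cite[Theorem 3.7]{GKL}. Both are uniform over admissible triples.

\begin{lemma}\label{lem:convex}
For large $m$ we have $\g_m(\lambda)\ge c|\lambda|-C$ for all $\lambda$. On every bounded interval, $\g_m''$ is bounded below by a positive constant independent of $m$.
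\end{lemma}

\begin{lemma}\label{lem:emp}
Under \eqref{eq:sample}, with probability tending to one, $\hat\lambda_n$ exists, is unique, and satisfies $|\hat\lambda_n-\lambda_m|\le1/m$.
\end{lemma}

\section{Discussion}\label{sec:disc}

The accuracy of the multiplier depends on the tilted model, which can be critical even when the model generating the data is subcritical. In our examples the vertex degrees of the tilted model are critical, and their entropy is invisible in the graphon limit. A distributional theory for $\hat\lambda_n$ on a scale finer than $m^{-1/2}$ must therefore either exclude such points or use a centering other than $\lambda^\circ$.

Two questions remain. For a fixed model and null, our bounds $m^{-1/2}$ and $\sqrt{\log m/m}$ do not match, and we do not know whether the logarithm can occur. Also, both examples have $\lambda^\circ>0$, and we have not determined the worst-case rate for ferromagnetic models with $\lambda^\circ<0$.

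\appendix

\bigskip
Appendix \ref{app:not} fixes notation. Appendix \ref{app:out} explains the argument and states the remaining lemmas, and Appendix \ref{app:main} deduces the theorems. The probabilistic lemmas are proved in Appendix \ref{app:tech} and the variational ones in Appendix \ref{app:var}.

\section{Notational Preliminaries}\label{app:not}

\subsection{Kernels and the tilted model}

A kernel is a bounded symmetric measurable function on $[0,1]^2$, which we also view as an operator on $L^2[0,1]$. We write $\|\cdot\|_q$ and $\|\cdot\|_{\op}$ for its norms and $\one$ for the constant function. Operator products and powers are $A\circ B$ and $A^{\circ j}$; other powers are pointwise. A vector $x\in[0,1]^{\binom m2}$ is identified with the corresponding step kernel, which vanishes on the diagonal squares. Thus $\|x\|_2$ and $\|x\|_{\op}$ are $1/m$ times the Frobenius and spectral norms of the matrix. The Euclidean norm is $|\cdot|$.

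In all finite-size estimates, $\lambda$ lies in a bounded interval and $m$ is large. Let $f$ be the multilinear extension of
\[
G\longmapsto m^2\sum_k\beta_kt(T_k,G)-\lambda m^{2-v(H)}(\T(H,G)-h_0).
\]
Put $Z(\lambda)=\sum_Ge^{f(G)}$ and $\Q_\lambda=e^f/Z(\lambda)$, so that $\g_m(\lambda)=m^{-2}\log(Z(\lambda)/Z(0))$. Let $\Gamma(W)$ be the symmetric $L^2$ gradient of $\mathcal H_\lambda$ at $W$.

Non-injective maps from a fixed graph to $[m]$ form a fraction $O(1/m)$ of all maps, and those covering $j$ given vertices form a fraction $O(m^{-j})$. Counting in this way gives, uniformly in $x$,
\begin{equation}\label{eq:f}
f(x)=m^2\mathcal H_\lambda(x)+O(m),\quad \partial_ef(x)=2\Gamma(x)_e+O(1/m),\quad |\partial_e\partial_{e'}f(x)|\le D_{ee'}.
\end{equation}
Here $D_{ee'}=C/m$ if the pairs $e,e'$ intersect, and $D_{ee'}=C/m^2$ otherwise.

Set $\pi_e(x)=(1+e^{-\partial_ef(x)})^{-1}\in[c,1-c]$. For $X\sim\Q_\lambda$, the conditional mean of $X_e$ given the other coordinates is $\pi_e(X)$. Hence
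\begin{equation}\label{eq:ibp}
\E[(X_e-\pi_e(X))g(X)]=\E[\pi_e(X)(1-\pi_e(X))\Delta_eg(X)],
\end{equation}
where $\Delta_eg$ is the increment of $g$ when coordinate $e$ changes from $0$ to $1$.

\subsection{Coordinates for the examples}

Let $\beta=\beta(p,a)$, $p_0=p\ge\frac12$ and $H=C_\ell$ with $\ell$ even. The coefficients of $u,u^2,u^3$ in the expansion of $\frac12I(p+pu)$ are
\[
\gamma_1=\frac p2\log\frac p{1-p},\qquad\gamma_2=\frac p{4(1-p)},\qquad\gamma_3=\frac{p(2p-1)}{12(1-p)^2}.
\]
Put $k(u)=\frac12I(p+pu)-\frac12I(p)-\gamma_1u-\gamma_2u^2$. Since $I^{(4)}\ge32$,
\begin{equation}\label{eq:k}
k^{(4)}\ge1,\qquad k(u)\ge\gamma_3u^3+u^4/24.
\end{equation}
We rescale the multiplier to $b=\lambda p^\ell/(2\ell)$, and write $b_m,b^\circ$ for the rescaled $\lambda_m,\lambda^\circ$.

For a graphon $W$, let $A=W/p$ and $U=A-1$. Let $\mu_1,\mu_2$ be the two largest eigenvalues of $A$, and let $\mu_3,\mu_4,\dots$ be the others. Define $F_b(A)=\F_\lambda(W)-\F_\lambda(p)$. The number $\F_\lambda(p)$ does not depend on $\lambda$, so $b^\circ$ minimizes $b\mapsto\sup F_b$. Using $p\beta_1=\gamma_1-2\gamma_2$, $p^3\beta_2=2\gamma_3$ and $\int U^2=\sum_j\mu_j^2-2\int A+1$, we obtain
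\begin{equation}\label{eq:F}
F_b(A)=\sum_j\phi(\mu_j)-\phi(1)+2\gamma_3\big(t(K_{1,3},A)-1\big)-\int k(U),
\end{equation}
where $\phi(\mu)=a\mu^3-b\mu^\ell-\gamma_2\mu^2$. The constant kernel is stationary when $b$ equals
\[
b_1=(3a-2\gamma_2+6\gamma_3)/\ell .
\]

Finally, decompose $U=\bar u+L+V$, where
\[
\bar u=\int U,\qquad d=U\one-\bar u,\qquad L(x,y)=d(x)+d(y),\qquad V\one=0.
\]
With respect to $\one$ and its orthogonal complement, $A$ has the block form $\left(\begin{smallmatrix}1+\bar u&d^\top\\ d&V\end{smallmatrix}\right)$. Put
\[
s=\|d\|_2^2,\qquad \Xi(A)=\bar u^2+\|V\|_2^2+\|U\|_4^4 .
\]
For a graph $y$, all these quantities refer to $A=y/p$.

\section{Proof Outline}\label{app:out}

The parameters \eqref{eq:beta} make $F_{b_1}$ decrease only quartically as the degrees spread out. Each normalized degree can then vary on the scale $m^{-1/4}$, while the graph determines it to accuracy $m^{-1/2}$. This multiplies the partition function by $m^{m/4}$. It also produces a degree variance of order $m^{-1/2}$, which shifts the multiplier in Theorem \ref{thm:fixed}.

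For Theorem \ref{thm:lower} we arrange a second, two-block phase. It has the same cycle density and free energy as the constant, but its multiplier is $b_1+\varepsilon$. This moves $b^\circ$ away from $b_1$ by order $\varepsilon$. At size $m$, however, the second phase is negligible as long as $\varepsilon^2m^2$ is a small multiple of $m\log m$, and so $b_m$ stays near $b_1$.

\subsection{Localizing the partition function}

The following lemma holds for every admissible triple. Diameters are in operator norm.

\begin{lemma}\label{lem:cell}
For a large constant $R$, let $\Omega$ be the set of graphs $y$ with $\|y-\pi(y)\|_{\op}\le Rm^{-1/2}$. Call a nonempty subset of $\Omega$ a \emph{cell} if its diameter is at most $8Rm^{-1/2}$.
\begin{enumerate}
\item[(a)] $\|\Gamma(W)-\Gamma(W')\|_2\le C\|W-W'\|_{\op}$ for all graphons $W,W'$.
\item[(b)] $\Q_\lambda(\Omega)\ge1-e^{-m}$.
\item[(c)] For $t\ge2$, a subset of $\Omega$ of diameter at most $tm^{-1/2}$ is a union of at most $t^{Cm}$ cells.
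\item[(d)] Every cell $S$ satisfies $\log\sum_{y\in S}e^{f(y)}\le m^2\max_{\conv S}\F_\lambda+Cm$.
\end{enumerate}
\end{lemma}

Part (b) uses Chatterjee's argument for mean-field equations \cite{Ch}; approximate fixed points for ERGMs also appear in \cite{EG}. The iteration in (c) is borrowed from dimension bounds for attractors \cite{EMZ}. Low-rank nets and convex covers were used for subgraph counts in \cite{CoD}.

\subsection{The variational problem}

\begin{lemma}\label{lem:sub}
There is $\bar p>\frac12$ such that $\beta(p,a)$ is ferromagnetic and subcritical for all $p\in(\frac12,\bar p]$ and $a\in[0.325,0.5]$.
\end{lemma}

\begin{lemma}\label{lem:one}
Let $\ell=4$ and $a=\frac12$, and let $p\ge\frac12$ be close enough to $\frac12$. Then $F_b(A)\le C(b-b_1)^2-c\,\Xi(A)$ for all $A$ and $b$.
\end{lemma}

\begin{lemma}\label{lem:two}
For every large even $\ell$ there are $p_->\frac12$ and $\varepsilon_0,c,C>0$ such that the following holds. For each $\varepsilon\in(0,\varepsilon_0]$ there are $p\in[p_-,\frac12+\frac1\ell]$, $a\in[0.325,0.5]$, numbers $\mu_*,w_*$, and a set $\mathcal N\subset\{A:\mu_2\ge\frac12\}$, with these properties.
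\begin{enumerate}
\item[(a)] If $A\notin\mathcal N$, then $F_{b_1}(A)\le-c\,\Xi(A)$.
\item[(b)] If $A\in\mathcal N$, then $F_{b_1}(A)\le C\varepsilon^2-c\|A-\mu_*-w_*\chi\otimes\chi\|_2^2$ for some $\chi:[0,1]\to\{\pm1\}$. When $A$ is a step kernel, $\chi$ can be taken constant on its steps.
\item[(c)] $|b^\circ-b_1|\ge c\varepsilon$.
\end{enumerate}
\end{lemma}

At $p=\frac12$, the edge term in \eqref{eq:beta} is that of $G(m,1/(1+e^2))$. The pair $(1/(1+e^2),\frac12)$ is the tip of the symmetry breaking region for cycles found by Lubetzky and Zhao \cite{LZ}, and our family is built around it. Comparing spectra with an entropy expansion to identify two-block maximizers follows \cite{RS,NRS}.

\subsection{The entropy of the degrees}

In the setting of Lemma \ref{lem:one} or \ref{lem:two}, define the \emph{weight} of a set $S$ of graphs to be $\sum_{y\in S}e^{f(y)-m^2\F_\lambda(p)}$. Let $\mathsf W(b)$ be the weight of all graphs. Given a constant $\Lambda$, call $y\in\Omega$ \emph{flat} if there is $x\in[0,1]^{\binom m2}$ with
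\[
\|y-x\|_{\op}\le8Rm^{-1/2}\quad\text{and}\quad\Xi(x/p)\le\Lambda\omega^2 .
\]
Flat graphs satisfy $\|y-p\|_{\op}=o(1)$.

\begin{lemma}\label{lem:deg}
Uniformly for bounded $b$, the following hold.
\begin{enumerate}
\item[(a)] $\mathsf W(b)\ge m^{m/4}e^{-Cm}$.
\item[(b)] For $t\ge m^{-1/2}$, the flat graphs with $\|U\one\|_2^2\le tm^{-1/2}$ form a union of at most $m^{m/4}(C\sqrt t)^m$ cells.
\end{enumerate}
\end{lemma}

\section{Proofs of the main Theorems}\label{app:main}

By Lemma \ref{lem:emp}, it suffices to prove the statements about $\lambda_m$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Parts (b), (c) and (d) of Lemma \ref{lem:cell}, with $t=\sqrt m$, give $\log Z(\lambda)\le m^2\sup\F_\lambda+Cm\log m$.

For the other direction, the Gibbs variational principle gives $\log Z(\lambda)\ge f(x)-\sum_eI(x_e)$ for every $x$. Take $x_{uv}=W(\xi_u,\xi_v)$ with independent uniform $\xi_u$, and average. This yields $\log Z(\lambda)\ge m^2\F_\lambda(W)-Cm$ for every graphon $W$. Therefore $|\g_m-\g|\le C\omega^2$ on bounded intervals.

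Letting $m\to\infty$ with $\beta,p_0$ fixed shows that $\g$ inherits the growth and strong convexity in Lemma \ref{lem:convex}. Since $\g_m(0)=\g(0)=0$, both minimizers are unique and uniformly bounded. Hence
\[
c(\lambda^\circ-\lambda_m)^2\le\g_m(\lambda^\circ)-\g_m(\lambda_m)\le\g(\lambda^\circ)-\g(\lambda_m)+C\omega^2\le C\omega^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a large even $\ell$ with $\frac12+\frac1\ell\le\bar p$. Apply Lemma \ref{lem:two} with $\varepsilon=c_0\omega$, where $c_0\in(0,1]$ is chosen below. By Lemma \ref{lem:sub}, the resulting parameters lie in a compact set of subcritical ferromagnetic parameters. We claim that
\begin{equation}\label{eq:W}
\mathsf W(b_1)\le m^{m/4}e^{Cm}.
\end{equation}

Work at $b=b_1$. By Lemma \ref{lem:cell}(b), it is enough to bound the weight of $\Omega$. Split $\Omega$ into at most $m^{Cm}$ cells. If $\Lambda_0$ is a large constant, Lemma \ref{lem:cell}(d) shows that the cells with $F_{b_1}(x/p)<-\Lambda_0\omega^2$ throughout their convex hull have total weight at most $1$. By Lemma \ref{lem:two}, every remaining graph is either flat, for a suitable $\Lambda$, or within operator distance $C\omega$ of one of at most $2^m$ step kernels $p(\mu_*+w_*\chi\otimes\chi)$.

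By Lemma \ref{lem:cell}(c), graphs of the second kind form at most $(\log m)^{Cm}$ cells. Each has weight at most $\exp(C\varepsilon^2m^2+Cm)$, with $C$ independent of $c_0$. We choose $c_0$ so small that their total weight is at most $m^{m/5}$.

Divide the flat graphs into classes according to whether $\sqrt m\,\|U\one\|_2^2$ lies in $[0,1]$ or in $(2^{j-1},2^j]$ for some $j\ge1$. Cover each class by cells contained in it, using Lemma \ref{lem:deg}(b). On the convex hull of such a cell we have $\mu_2=o(1)$, so Lemma \ref{lem:two}(a) applies. For a cell in class $j\ge1$, every point of the hull satisfies
\[
\Xi\ge\|U\one\|_2^4\ge\big(2^{(j-1)/2}m^{-1/4}-Cm^{-1/2}\big)^4\ge4^j/(16m).
\]
The flat graphs therefore have weight at most
\[
m^{m/4}e^{Cm}\Big(1+\sum_{j\ge1}2^{jm/2}e^{-c4^jm}\Big)\le m^{m/4}e^{C'm},
\]
which proves \eqref{eq:W}.

Lemmas \ref{lem:convex} and \ref{lem:deg}(a) now give
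\begin{equation}\label{eq:near}
c(b_1-b_m)^2\le m^{-2}\log\big(\mathsf W(b_1)/\mathsf W(b_m)\big)\le C/m .
\end{equation}
By Lemma \ref{lem:two}(c), $|b_m-b^\circ|\ge cc_0\omega-Cm^{-1/2}\ge c'\omega$. Finally, $b^\circ=b_1+O(\omega)$ by Theorem \ref{thm:upper} and \eqref{eq:near}, so $\lambda^\circ>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Lemma \ref{lem:sub} gives the assertion about $\beta$. We always have $\sup F_b\ge F_b(1)=0$. By Lemma \ref{lem:one}, $\sup F_{b_1}=0$, attained only at $A=1$. Thus $b^\circ=b_1>0$. The proof of \eqref{eq:W} and \eqref{eq:near} applies with no graphs of the second kind. So $\tau=b_m-b_1$ is $O(m^{-1/2})$, and it remains to show that $\tau\le-cm^{-1/2}$. From now on $b=b_m$ and $X\sim\Q_{\lambda_m}$.

\medskip\noindent\textbf{The degrees are spread out.} Discard cells as in the preceding proof. Lemmas \ref{lem:one} and \ref{lem:deg}(a) then show that, for a suitable $\Lambda$, the graph $X$ is flat with probability $1-O(e^{-m})$. Comparing a flat graph with its associated point $x$ gives
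\begin{equation}\label{eq:flat}
|\bar u|+s+\|V\|_{\op}=O(\omega).
\end{equation}
Since $\sup F_{b_m}\le C/m$, every cell has weight at most $e^{Cm}$. By Lemma \ref{lem:deg}, the probability that $X$ is flat and $\bar u^2+s=\|U\one\|_2^2\le tm^{-1/2}$ is at most $(C\sqrt t)^m$. Taking a small fixed $t$, we get
\begin{equation}\label{eq:s}
\E s\ge cm^{-1/2}.
\end{equation}

\medskip\noindent\textbf{The constraint.} The block form of $A$ gives
\[
t(C_4,A)=(1+\bar u)^4+4(1+\bar u)^2s+2s^2+4(1+\bar u)\langle d,Vd\rangle+4\|Vd\|_2^2+t(C_4,V).
\]
For flat graphs this is $1+4(\bar u+s)+O(\omega^2)$, by \eqref{eq:flat} and $t(C_4,V)\le\|V\|_{\op}^2\|V\|_2^2$. Since $\g_m'(\lambda_m)=0$, we have $\E\T(C_4,X)=h_0$, and so $\E\,t(C_4,A)=1+O(1/m)$. Hence
\begin{equation}\label{eq:con}
\E(\bar u+s)=O(\omega^2).
\end{equation}

\medskip\noindent\textbf{The edge marginal.} Define the bounded kernel $g=(p\Gamma-\gamma_1)/(2\gamma_2)$. Explicitly,
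\[
2\gamma_2\,g=-2\gamma_2+3\gamma_3\big((A\one)^2\otimes\one+\one\otimes(A\one)^2\big)+3aA^{\circ2}-4bA^{\circ3}.
\]
We have $\langle\one,A^{\circ2}\one\rangle=(1+\bar u)^2+s$ and $\langle\one,A^{\circ3}\one\rangle=(1+\bar u)^3+2(1+\bar u)s+\langle d,Vd\rangle$. Since $6\gamma_3+3a=4b_1+2\gamma_2$, a flat $X$ satisfies
\begin{equation}\label{eq:g1}
2\gamma_2\int g=-4\tau+2\gamma_2(2\bar u+s)-4b_1(\bar u+s)+O(\omega^2).
\end{equation}

To estimate higher moments of $g$, use the point $x$ associated with $X$, and let $L_x$ be the kernel $L$ of $x/p$. We have $\|L_x\|_4^2=O(\omega)$. At $x$, up to errors $O(\omega)$ in $L^2$, each of $A$, $A^{\circ2}$ and $A^{\circ3}$ equals $1+L_x$, and the bracket multiplying $3\gamma_3$ equals $2+2L_x$. Thus $\|g-L_x\|_2=O(\omega)$ at $x$. By Lemma \ref{lem:cell}(a), the same holds for $g$ evaluated at $X$. The functions $d$ of $x$ and $X$ differ by $O(m^{-1/2})$ in $L^2$. Consequently, at $X$,
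\begin{equation}\label{eq:g2}
\int g^2=2s+O(\omega^{3/2}),\qquad\int|g|^3=O(\omega^{3/2}).
\end{equation}

By \eqref{eq:f} and Taylor expansion of the logistic function,
\[
\frac{\pi_e(X)}p-1=g_e-\frac{3\gamma_3}{2\gamma_2}g_e^2+O(|g_e|^3+1/m).
\]
Average over $e$, and use $\E X_e=\E\pi_e(X)$ with \eqref{eq:g1} and \eqref{eq:g2}. This gives
\[
4\tau=(2\gamma_2-4b_1)\E(\bar u+s)-6\gamma_3\E s+O(\omega^{3/2}).
\]
Here $\gamma_3>0$ and $\omega^{3/2}=o(m^{-1/2})$. So \eqref{eq:s} and \eqref{eq:con} give $\tau\le-cm^{-1/2}$.
\end{proof}

\section{Proof of technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
(a) The kernel $\Gamma(W)$ is a bounded linear combination of densities of simple graphs with two nonadjacent roots. Replace $W$ by $W'$ one edge at a time. In each resulting term, one edge carries $Y=W-W'$ and the others carry graphons. Fix all variables except the two endpoints of that edge.

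If neither endpoint is a root, integrating both gives $\langle g_1,Yg_2\rangle$ with $|g_1|,|g_2|\le1$. If one is a root, integrating the other gives the function $g_1\cdot(Yg_2)$ of that root. In both cases the $L^2$ norm is at most $\|Y\|_{\op}$. Minkowski's inequality completes the proof.

(b) Let $S_\alpha=\sum_e\alpha_e(X_e-\pi_e(X))$. Then $|\Delta_eS_\alpha|\le\delta_e:=|\alpha_e|+\sum_{e'}D_{ee'}|\alpha_{e'}|$. The symmetric matrix $D$ has bounded row sums, so $\sum_e|\alpha_e|\delta_e\le C|\alpha|^2$. Apply \eqref{eq:ibp} with the inequality
\[
q(1-q)|e^u-e^v|\le\tfrac12|u-v|\big(qe^u+(1-q)e^v\big),\qquad 0\le q\le1.
\]
We obtain $|\E S_\alpha e^{\theta S_\alpha}|\le C|\theta||\alpha|^2\,\E e^{\theta S_\alpha}$, and integration gives
\begin{equation}\label{eq:subg}
\E e^{\theta S_\alpha}\le e^{C\theta^2|\alpha|^2}.
\end{equation}
Take $\alpha_{uv}=2z_uz_v$, with $z$ in a $\frac14$-net of the unit sphere of $\mathbb R^m$ of size at most $9^m$. The spectral norm of the matrix $X-\pi(X)$ is at most $2\max_z|S_\alpha|$. A union bound shows that it is at most $R\sqrt m$ with probability at least $1-e^{-m}$.

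(c) For fixed $\eta>0$, the unit Frobenius ball of symmetric $m\times m$ matrices is covered by $e^{C(\eta)m}$ spectral balls of radius $2\eta$. Indeed, at most $\eta^{-2}$ eigenvalues exceed $\eta$ in absolute value, and we can take nets for these and their eigenvectors.

Let $S\subset\Omega$ have diameter at most $\delta$, where $\delta\ge8Rm^{-1/2}$. By (a) and \eqref{eq:f}, $\pi(S)$ lies in an $L^2$ ball of radius $C\delta$. It therefore splits into $e^{Cm}$ sets of operator diameter at most $\delta/4$. Their preimages in $S$ have diameter at most $\delta/4+2Rm^{-1/2}\le\delta/2$. Repeat this at most $\lceil\log_2t\rceil$ times.

(d) Put $\mathcal I(x)=\sum_eI(x_e)$, and let $x$ maximize $f-\mathcal I$ on $\conv S$. If $x_e\in\{0,1\}$, then $y_e=x_e$ for all $y\in S$, since otherwise moving towards $y$ increases $-\mathcal I$ with infinite slope. On the other coordinates, optimality gives $\langle\nabla f(x)-\nabla\mathcal I(x),y-x\rangle\le0$ for $y\in S$.

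Let $Y$ have independent Bernoulli coordinates with mean $x$. For $y\in S$ we have $\log\P(Y=y)=\mathcal I(x)+\langle\nabla\mathcal I(x),y-x\rangle$. Therefore
\[
\sum_{y\in S}e^{f(y)}\le e^{f(x)-\mathcal I(x)}\,\E\big[e^{r(Y)};Y\in S\big],
\]
where $r(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. By \eqref{eq:f}, it suffices to bound the expectation by $e^{Cm}$.

Take independent uniform times $\theta_e\in[0,1]$. Let $y^t$ equal $y_e$ on coordinates with $\theta_e<t$, and $x_e$ on the rest. By multilinearity,
\[
r(Y)=\sum_e(Y_e-x_e)q_e,\qquad q_e=\partial_ef(Y^{\theta_e})-\partial_ef(x).
\]
Given the times, $q_e$ depends only on coordinates revealed before $e$. Hoeffding's lemma gives $\E\exp(r(Y)-\frac18\sum_eq_e^2)\le1$. Now apply Jensen's inequality in the times. Since $\partial_ef$ does not depend on coordinate $e$, we get $\E e^{r(Y)-v(Y)/8}\le1$, where
\[
v(y)=\int_0^1\E_\theta|\nabla f(y^t)-\nabla f(x)|^2\,dt .
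\]
The mean of $\nabla f(y^t)$ is $\nabla f(x+t(y-x))$. For $y\in S$, its squared distance from $\nabla f(x)$ is at most $Cm$, by (a) and \eqref{eq:f}. By the Efron--Stein inequality, the coordinates of $\nabla f(y^t)$ have total variance at most $\sum_{e,e'}D_{ee'}^2\le Cm$. Hence $v\le Cm$ on $S$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Every graph has $\P_\beta$-probability at least $e^{-Cm^2}$. Keeping only the empty or the complete graph in the definition of $\g_m$ gives the first claim.

For the second, let $X\sim\Q_\lambda$, $\T=\T(H,X)$ and $S=\sum_e(X_e-\pi_e(X))$. Then $\E S=0$, and $\E S^2\le Cm^2$ by \eqref{eq:subg}. Since $\pi_e\in[c,1-c]$, identity \eqref{eq:ibp} gives
\[
\E[S\T]\ge c\sum_e\E\Delta_e\T\ge c\,\E\T\ge c'm^{v(H)}.
\]
By Cauchy--Schwarz, $\g_m''(\lambda)=m^{2-2v(H)}\operatorname{Var}\T\ge c''$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
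We argue as in \cite[Lemma E.1]{GKL}. By Chebyshev's inequality and a union bound, with probability at least $1-e^{Cm^2}n^{-1/2}$, the sample frequency of every graph $G$ lies within a factor $1\pm n^{-1/4}$ of $\P_\beta(G)$. On this event $\hat\g_n$ is strictly convex, and $|\hat\g_n-\g_m|\le2n^{-1/4}$ everywhere. By Lemma \ref{lem:convex}, its minimizer exists, is bounded, and lies within $Cn^{-1/8}\le1/m$ of $\lambda_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deg}]
(a) Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $[-m^{-1/4},m^{-1/4}]$. Put $z_u=(1+\zeta_u)/\sqrt{1+\E\zeta_1^2}$ and $x_{uv}=pz_uz_v$. The step kernel $A=z\otimes z$ has rank one, and
\[
\E\mu_1=1,\qquad\|U\|_\infty=O(m^{-1/4}),\qquad\|V\|_2=O(m^{-1/2}),\qquad\E\bar u^2=O(1/m).
\]
Thus $\E\,\Xi=O(1/m)$. By \eqref{eq:F} and the expansions \eqref{eq:exp} below,
\[
F_b(A)=(\phi'(1)+6\gamma_3)(\mu_1-1)+O(\Xi).
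\]
Deleting the diagonal squares changes $F_b$ by $O(1/m)$. Hence $\E F_b(x/p)\ge-C/m$.

Given $\zeta$, let $X$ have independent edges with means $x_{uv}$. Write $\mathsf I$ for mutual information. The Gibbs variational principle, applied to the law of $X$, gives
\[
\log\mathsf W(b)\ge m^2\,\E F_b(x/p)-Cm+\mathsf I(\zeta;X).
\]
Given $\zeta_u$ alone, the edges at $u$ are i.i.d.\ with mean $p(1+\zeta_u)/(1+\E\zeta_1^2)$. So the degree of $u$ yields an estimator of $\zeta_u$ with mean squared error at most $C/m$. Since the Gaussian law maximizes entropy at a given variance,
\[
\mathsf I(\zeta_u;X)\ge\log(2m^{-1/4})-\tfrac12\log(C/m)\ge\tfrac14\log m-C .
\]
The $\zeta_u$ are independent, so $\mathsf I(\zeta;X)\ge\sum_u\mathsf I(\zeta_u;X)$. This proves (a).

(b) Let $y,y'$ be flat. Write $Y=y-y'=Y_1+Y_2$, where $Y_2=\pi(y)-\pi(y')$ and $\|Y_1\|_{\op}\le2Rm^{-1/2}$. The kernel $\Gamma(y)$ is a linear combination of a constant, a polynomial in the degrees, $y^{\circ2}$ and $y^{\circ(\ell-1)}$. Telescoping the operator powers gives
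\[
\|Y_2\|_2\le C\big(\|Y\one\|_2+\|y\circ Y\|_2+\|Y\circ y'\|_2+1/m\big).
\]
Moreover,
\[
\|y\circ Y\|_2\le p\|Y\one\|_2+\|y-p\|_2\|Y_1\|_{\op}+\|y-p\|_{\op}\|Y_2\|_2,
\]
and likewise for $y'$. The last term is $o(1)\|Y_2\|_2$ and can be absorbed. We conclude that
\[
\|y-y'\|_{\op}\le C\big(\|y\one-y'\one\|_2+m^{-1/2}\big).
\]

The functions $U\one$ in question lie in an $m$-dimensional ball of radius $\sqrt t\,m^{-1/4}$. It is covered by $(3\sqrt t\,m^{1/4})^m$ balls of radius $m^{-1/2}$. The flat graphs belonging to one small ball have operator diameter $O(m^{-1/2})$, and so form at most $e^{Cm}$ cells by Lemma \ref{lem:cell}(c).
\end{proof}

\section{Analysis of the variational problem}\label{app:var}

\subsection{Subcriticality}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
The coefficients $\beta_2,\beta_3$ are positive for $p>\frac12$. At $p=\frac12$ we have $\beta=(-1,0,8a)$, and \eqref{eq:sub} becomes $q(u)=\log\frac u{1-u}+2-48au^2$.

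On $(0,\frac12]$ the logarithmic term is concave. Its tangent at $u=\frac15$ gives
\[
q(u)\le-0.636+6.25u-15.6u^2<0 .
\]
On $[\frac12,1)$, the derivative $q'$ has the sign of $1-96au^2(1-u)$, which changes once, from negative to positive. Thus $q$ has exactly one zero, and $q'>0$ there. This property persists under small changes of $\beta$, uniformly for $a$ in the given compact interval.
\end{proof}

\subsection{The constant phase}

Suppose that $\|U\|_2\le\eta$, where $\eta$ is a small absolute constant. Then $|\mu_1-1|\le\eta$ and $|\mu_j|\le\eta$ for $j\ge2$. With absolute implied constants,
\begin{equation}\label{eq:exp}
\begin{gathered}
\mu_1-1=\bar u+s+O(\Xi)=O(\sqrt\Xi),\\
2\big(t(K_{1,3},A)-1\big)-\int U^3=6(\mu_1-1)+O(\Xi).
\end{gathered}
\end{equation}
The first line follows from $\mu_1=1+\bar u+\langle d,(\mu_1-V)^{-1}d\rangle$ and $s\le\sqrt\Xi$. For the second, use
\begin{equation}\label{eq:star}
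t(K_{1,3},A)=(1+\bar u)^3+3(1+\bar u)s+\int d^3,
\end{equation}
together with $\int L^3=2\int d^3$ and $|\int U^3-\int L^3|\le C\|\bar u+V\|_2\|U\|_4^2\le C\,\Xi$.

Assume that either $(\ell,a)=(4,\frac12)$, or $\ell\ge6$ and $a\in[0.325,0.5]$. We claim that
\begin{equation}\label{eq:local}
F_{b_1}(A)\le-c\,\Xi(A)\qquad\text{if }\|U\|_2\le\eta
\end{equation}
and $p$ is close enough to $\frac12$, with all constants independent of $\ell$.

The function $\phi(\mu)-\phi(1)+6\gamma_3(\mu-1)$ depends on $\ell$ only through $-\ell b_1\cdot(\mu^\ell-1)/\ell$. The factor $\ell b_1$ is positive and independent of $\ell$, and $(\mu^\ell-1)/\ell$ is nondecreasing in $\ell$. So it suffices to bound the function for $\ell=4$ and $\ell=6$. It vanishes at $\mu=1$ together with its first derivative. At $p=\frac12$, its second derivative there is $-\frac12$ and $2-9a$ in the two cases. Hence it is at most $-c(\mu-1)^2$ for $|\mu-1|\le\eta$.

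Also $\phi(\mu_j)\le-\mu_j^2/8$ for $j\ge2$. By \eqref{eq:k}, \eqref{eq:F} and \eqref{eq:exp},
\[
F_{b_1}(A)\le-c\|A^{\circ2}-A\|_2^2-\tfrac1{24}\|U\|_4^4+C\gamma_3\Xi .
\]
Since $A^{\circ2}-A=\bar u-V+U^{\circ2}$ and $\|U^{\circ2}\|_2\le\|U\|_4^2$, the first two terms sum to at most $-c\,\Xi$. As $\gamma_3\to0$ when $p\to\frac12$, this proves \eqref{eq:local}.

Next, $|t(C_\ell,A)-1|\le C_\ell\sqrt\Xi$ for every $A$. For $\|U\|_2\le\eta$ this follows from \eqref{eq:exp} and $\sum_{j\ge2}\mu_j^2\le\|U\|_2^2$, and otherwise $\Xi\ge\eta^4$. Therefore
\begin{equation}\label{eq:move}
F_{b_1}(A)\le-c\,\Xi\quad\Longrightarrow\quad F_b(A)\le C_\ell(b-b_1)^2-\tfrac c2\,\Xi .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:one}]
At $p=\frac12$ and $b=b_1=\frac14$ we have $\phi(\mu)=-\frac14\mu^2(\mu-1)^2$. So $F_{b_1}\le-\|U\|_2^4/24$ everywhere. As $p\to\frac12$, the value $F_{b_1}(W/p)$ converges uniformly in $W$. For $p$ close to $\frac12$ we thus have $F_{b_1}\le-c$ whenever $\|U\|_2>\eta$. Since $\Xi$ is bounded, \eqref{eq:local} extends to all $A$. Now apply \eqref{eq:move}.
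\end{proof}

\subsection{The two-block phase}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let
\[
J(r)=I\Big(\frac{1+r}2\Big)+\log2=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)},\qquad a_*=\min_{0<r\le1}\frac{J(r)}{2r^3}.
\]
At $p=\frac12$, the function $k$ equals $k_0(r)=J(r)/2-r^2/4$.

The function $(rJ'-3J)/r^2$ increases strictly from $-\frac12$ to $\infty$, so the minimum is attained at a unique $\rho\in(0,1)$. At $r=0.9$ we have $rJ'<1.33<1.48<3J$, so $\rho>0.9$. The first six terms of $J(r)/r^3$ form a convex function with negative derivative at $1$ and value greater than $0.652$ there. Also $J(1)=\log2$. Hence
\begin{equation}\label{eq:num}
0.326<a_*<0.35,\qquad 6a_*<\frac1{2(1-\rho^2)}=\tfrac12J''(\rho).
\end{equation}

We choose a small absolute constant $\delta\le0.001$ first, and then take $\ell$ large. Throughout, $p\in[\frac12,\frac12+\frac1\ell]$, $|a-a_*|\le\delta$ and $0\le\ell b\le1$. The constants in Steps 1--3 do not depend on $\ell$.

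Put $\kappa(u,w)=\frac12(k(u+w)+k(u-w))$. If $\chi$ is a sign function of mean zero, then $F_b(\mu+w\chi\otimes\chi)$ equals
\[
G_b(\mu,w)=\phi(\mu)+\phi(w)-\phi(1)+2\gamma_3(\mu^3-1)-\kappa(\mu-1,w).
\]
Omit the concave term $-b(\mu^\ell+w^\ell)$. The Hessian of the rest, at $(p,a,\mu,w)=(\frac12,a_*,1,\rho)$, is $\operatorname{diag}(6a_*,6a_*\rho)-\frac12J''(\rho)\,\mathrm{Id}$. By \eqref{eq:num}, $G_b$ is uniformly strongly concave on the square $\mathcal Q=\{|\mu-1|\le\delta,\ |w-\rho|\le\delta\}$.

\medskip\noindent\textbf{Step 1: reduction to two variables.} For any $A$, set $Y=U-\bar u$, $r=\|Y\|_2$ and $w=(\sum_{j\ge2}\mu_j^2)^{1/2}$. Define
\[
\mathcal N=\{A:\ |\bar u|,\ |\mu_1-1|,\ |\mu_2-\rho|,\ |r-\rho|\le\delta\}.
\]
We show that each $A\in\mathcal N$ has a sign function $\chi$ with
\begin{equation}\label{eq:red}
F_b(A)\le G_b(\mu_1,w)-c\|A-\mu_1-w\chi\otimes\chi\|_2^2 .
\end{equation}

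Put $z=\mu_1-1-\bar u\ge0$. From $r^2-w^2=\mu_1^2-(1+\bar u)^2$ we get $\mu_2\le w\le r$ and $z\le r-w\le2z$. In particular $(\mu_1,w)\in\mathcal Q$. Since $A\ge0$, we have $\mu_1^2\ge\|A\one\|_2^2=(1+\bar u)^2+s$, so $s\le Cz$. Let
\[
P=\int(Y^2-r^2)^2,\qquad\Sigma=z+(w-\mu_2)+P .
\]

By interlacing, the top eigenvalue of $Y$ is at least $\mu_2$. Let $v$ be a unit eigenfunction for it and let $\chi$ be its sign, with $\chi=1$ where $v=0$. Both are step functions if $A$ is a step kernel. We have
\[
\|Y-rv\otimes v\|_2^2\le2r(r-\mu_2)\le C\Sigma,\qquad\big\||Y|-r\big\|_2^2\le P/r^2 .
\]
These imply $\|v\otimes v-\chi\otimes\chi\|_2^2=\||v|\otimes|v|-1\|_2^2\le C\Sigma$. Thus $E=Y-r\chi\otimes\chi$ satisfies $\|E\|_2^2\le C\Sigma$, and hence
\begin{equation}\label{eq:dist}
\|A-\mu_1-w\chi\otimes\chi\|_2^2\le C\Sigma.
\end{equation}
Applying $Y-E$ to $\one$ gives $r|\int\chi|\le\sqrt s+\|E\|_2$. Since $\int Y=0$ and $E$ is bounded,
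\[
\int Y^3=-2r^3\Big(\int\chi\Big)^2+O(\|E\|_2^2)=O(\Sigma).
\]

Interpolate $y\mapsto k(\bar u+y)$ and its derivative at $y=\pm r$ by a cubic, and let $\theta$ be its leading coefficient. Since $k^{(4)}\ge1$, the Hermite remainder is at least $(y^2-r^2)^2/24$. Integrating gives
\[
\int k(U)\ge\kappa(\bar u,r)+\theta\int Y^3+P/24 .
\]
At $p=\frac12$ and $\bar u=0$, the evenness of $k_0$ gives $\theta=0$ and $\partial_1\kappa=0$, while $\partial_2\kappa=k_0'(r)\ge c$. So $\theta$ can be made as small as we wish by the choice of $\delta$ and $\ell$, and
\[
\kappa(\bar u,r)\ge\kappa(\mu_1-1,w)+cz.
\]

For the other terms in \eqref{eq:F}, formula \eqref{eq:star} gives $t(K_{1,3},A)\le\mu_1^3+Cz$. Since $\ell$ is even and $w\le\rho+\delta<1$,
\begin{align*}
\sum_{j\ge2}\phi(\mu_j)&\le a\mu_2w^2-b\mu_2^\ell-\gamma_2w^2\\
&\le\phi(w)-(aw^2-\ell bw^{\ell-1})(w-\mu_2)\le\phi(w)-c(w-\mu_2).
\end{align*}
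Together these give $F_b(A)\le G_b(\mu_1,w)-(c-C|\theta|-C\gamma_3)\Sigma$. With \eqref{eq:dist}, this proves \eqref{eq:red}.

\medskip\noindent\textbf{Step 2: choice of parameters.} On the curve $\mu=(1-w^\ell)^{1/\ell}$, the function $G_b$ does not depend on $b$. As $\ell\to\infty$, this restriction converges in $C^2[\rho-\delta,\rho+\delta]$ to $aw^3-J(w)/2$, uniformly in $p$ and $a$. It is strictly concave in $w$ and strictly increasing in $a$.

Hence, for large $\ell$, there is a unique $a=a(p)$ near $a_*$ for which its maximum is $0$. The maximum is attained at a unique interior point $(\mu_*,w_*)$. These quantities are continuous in $p$, and $(a,\mu_*,w_*)\to(a_*,1,\rho)$ uniformly as $\ell\to\infty$.

Define $b_2$ by $\partial_\mu G_{b_2}(\mu_*,w_*)=0$. The derivative along the curve also vanishes, so $(\mu_*,w_*)$ is a critical point of $G_{b_2}$. The defining equation reads
\[
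\ell b_2\mu_*^{\ell-1}=\ell b_1-\partial_1\kappa(0,w_*)+O(1-\mu_*),
\]
where $1-\mu_*=O(w_*^\ell/\ell)$ and
\[
\partial_1\kappa(0,w_*)=\frac p4\log\frac{1-w_*^2}{1-p^2w_*^2/(1-p)^2}\asymp p-\tfrac12 .
\]
So $\ell b_1$ and $\ell b_2$ both tend to $3a_*-\frac12\in(0.4,0.6)$. Using $\mu_*^\ell=1-w_*^\ell$, we find
\[
\ell(b_2-b_1)=\big(\ell b_2+O(1/\ell)\big)w_*^\ell-\partial_1\kappa(0,w_*).
\]
For large $\ell$, this is positive at $p=\frac12$ and negative at $p=\frac12+\frac1\ell$. By continuity there are $p_->\frac12$ and $\varepsilon_0>0$, depending on $\ell$, such that every $\varepsilon\in(0,\varepsilon_0]$ equals $b_2-b_1$ for some $p\in[p_-,\frac12+\frac1\ell]$. We use this $p$, with $a=a(p)$.

\medskip\noindent\textbf{Step 3: there is no third phase.} We claim that, for large $\ell$, we have $F_{b_1}\le-c$ outside $\mathcal N\cup\{\|U\|_2\le\eta\}$. If not, there is a sequence $\ell\to\infty$ with kernels outside this set and $\liminf F_{b_1}\ge0$. Then $b_1\mu_1^\ell$ is bounded, so $\limsup\mu_1\le1$.

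Pass to a subsequence along which $\mu_1,\mu_2,w,\bar u$ and $\nu=\|U\|_2$ converge, and use the same letters for the limits. We have
\begin{equation}\label{eq:nu}
\nu^2=w^2+(\mu_1-1)^2+2(\mu_1-1-\bar u)\ge w^2.
\end{equation}
Drop the term $-b_1\sum_j\mu_j^\ell$ from \eqref{eq:F}. We have $\int k(U)=\int k_0(2W-1)+o(1)$, and $k_0(u)$ is a convex function of $u^2$. Jensen's inequality therefore gives, in the limit,
\[
0\le\Big[a_*\mu_1^3-\tfrac14\mu_1^2-a_*+\tfrac14\Big]+\Big[a_*\mu_2w^2-\tfrac12J(w)\Big]+\Big[k_0(w)-k_0(\nu)\Big].
\]
Each bracket is nonpositive, so all three vanish. Since $a_*>\frac14$, the first forces $\mu_1=1$. The third forces $\nu=w$, and then \eqref{eq:nu} gives $\bar u=0$. The second forces $w=0$ or $\mu_2=w=\rho$. The kernels thus eventually lie in $\{\|U\|_2\le\eta\}$ or in $\mathcal N$, a contradiction. With \eqref{eq:local} and the boundedness of $\Xi$, the claim proves (a).

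\medskip\noindent\textbf{Step 4: conclusion.} Fix $\ell$, on which constants may now depend, and decrease $\varepsilon_0$ if necessary. We have
\[
G_b=G_{b_2}-(b-b_2)(\mu^\ell+w^\ell-1).
\]
The function $G_{b_2}$ is strongly concave on $\mathcal Q$, with maximum $0$ at $(\mu_*,w_*)$. So $G_{b_1}(\mu,w)\le C\varepsilon^2-c|(\mu,w)-(\mu_*,w_*)|^2$. Together with \eqref{eq:red}, this gives (b).

Let $\psi(b)=\max_{\mathcal Q}G_b$. This function is convex and $\psi(b_2)=0$. Moving $\mu$ from $\mu_*$ by a small multiple of $b_2-b$ shows that $\psi(b)\ge c(b-b_2)^2$ for $b$ near $b_2$. By (a), \eqref{eq:move} and \eqref{eq:red},
\[
\psi(b)\le\sup F_b\le\max\{\psi(b),\,C(b-b_1)^2\}\qquad\text{for }|b-b_1|\le\varepsilon .
\]
Since $b_2-b_1=\varepsilon$, there is $c'>0$ such that $\sup F_b=\psi(b)>\psi(b_2)$ throughout the open interval $|b-b_1|<c'\varepsilon$. A convex function has no local minimum above its minimum value. Hence $b^\circ$ lies outside this interval, which proves (c).
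\end{proof}

\end{document}
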